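# Penalized Likelihood Change Point Detection: A Sharp Wilks Threshold and the Exact Minimax Power

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xing, Shang, Miao and Du test for a change in a multivariate density by summing penalized likelihood ratios over candidate locations, and state a normal null limit for the sum. We derive the limit of the entire likelihood ratio process, allowing the effective dimension $h^{-1}$ to be within logarithmic factors of the sample size $n$. This corrects the normalization of their theorem. For Sobolev order $m$ and dimension $d$, the Wilks approximation holds if $nh^{3/2}\to\infty$, and this condition is necessary when $m\le 3d/2$ or $m\ge 2d$. We then determine the exact limiting minimax power against a Sobolev change at an unknown location, for every $m>d/2$. It is attained by permutation tests that combine likelihood ratios at several smoothing levels. We also reduce the error bound for their location estimator from a power of $n$ to $O_P(1)$.

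*Key words:* multivariate change point detection; minimax power; RKHS; Wilks phenomenon

## 1. Introduction

Multichannel recordings in neuroscience, genetics and finance are seldom Gaussian, and a change may affect any feature of their joint distribution. A test for such a change should have a reliable null distribution, and it should lose as little power as possible by not knowing the form or the time of the change.

Suppose that independent observations have density $p$ up to an unknown time and density $q$ afterwards. In parametric models, optimal detection is well understood. Andrews and Ploberger [1994] showed that exponential averages of likelihood ratios maximize weighted average power. Liu et al. [2021] and Verzelen et al. [2023] obtained sharp detection boundaries for Gaussian means.

Less is known in nonparametric models. For smoothness $m$ in dimension $d$, the two-sample problem has $L^2$ separation rate $n^{-2m/(4m+d)}$ [Xing et al., 2023]. Exact minimax power is classical for a signal in Gaussian white noise [Ermakov, 1990, Ingster and Suslina, 2003]. When the location is unknown, the guarantees of Madrid Padilla et al. [2023] require a jump above the larger estimation rate $n^{-m/(2m+d)}$. The path-based scan of Ghoshal et al. [2026] is exactly distribution-free, and its local detection boundary is $n^{-1/4}$. We know of no exact minimax power result for a change in a smooth density at an unknown time.

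Our starting point is the CUSUM penalized likelihood ratio (CPLR) test of Xing, Shang, Miao and Du, hereafter XSMD. Their Theorem 1 states a normal null limit, with no specified range for the smoothing parameter and no accompanying power result. Earlier Wilks theorems for penalized likelihood ratios assume $nh^2\to\infty$, among other conditions [Shang and Cheng, 2013, Xing et al., 2023]. The weaker condition $nh^{3/2}\to\infty$, or its analogue, is known to suffice in exponential families [Portnoy, 1988] and kernel regression [Fan et al., 2001].

We strengthen the theorem of XSMD in three ways.

1. We obtain the null limit of the whole process whenever $h\to0$ and $nh/(\log n)^5\to\infty$.
2. We compute its Bartlett-type bias, which locates the breakdown of the Wilks approximation at $h^{-1}\asymp n^{2/3}$.
3. We find the limit under local alternatives, and from it the largest worst-case power that any test can achieve.

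Section 2 treats detection and Section 3 treats localization. Section 4 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

## 2. Change Point Detection

### 2.1 Model Setup

Let $x_1,\dots,x_n$ be independent observations in $\mathcal X=[0,1]^d$. The density $p_i$ of $x_i$ is $p$ for $i\le\tau_0$ and $q$ for $i>\tau_0$. Here $\tau_0\in\mathcal T=\mathbb Z\cap[\alpha n,(1-\alpha)n]$, with $\alpha\in(0,1/2)$ fixed. We test $H_0:p=q$.

Fix an integer $m>d/2$. Let $\mathcal H=H^m(\mathcal X)$, with roughness penalty
$$J(u,v)=\sum_{|\mathbf k|=m}\frac{m!}{\mathbf k!}\int\partial^{\mathbf k}u\,\partial^{\mathbf k}v,\qquad J(u)=J(u,u).$$
For a smoothing parameter $\lambda$, put
$$\gamma=\frac d{2m}<1,\qquad b=\lambda^{1/(2m)},\qquad D=b^{-d}=\lambda^{-\gamma}.$$
The norms $\|\cdot\|_r$ refer to Lebesgue measure. Constants $c,C>0$ do not depend on $n$ or $\lambda$.

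### 2.2 The Penalized Likelihood Ratio Process

For a probability measure $F$, define the criterion of Silverman [1982] and its maximum,
$$M_F(\eta)=\int\eta\,dF-\int e^\eta-\frac\lambda2J(\eta),\qquad \Phi(F)=\sup_{\eta\in\mathcal H}M_F(\eta).$$
Let $F_S$ be the empirical measure of $\{x_i:i\in S\}$. Then $-|S|M_{F_S}$ is the penalized likelihood of XSMD, with the integral signed as in their (2.4). For $\tau\in\mathcal T$, set
$$\Lambda_\lambda(\tau/n)=2\{\tau\Phi(F_{[1,\tau]})+(n-\tau)\Phi(F_{(\tau,n]})-n\Phi(F_{[1,n]})\},\tag{2.1}$$
or zero if one of the terms is infinite. In the notation of XSMD, (2.1) is $-2PLR^\tau$, and its sum over $\mathcal T$ is $-2CPLR$. We interpolate linearly, with constant extension at the ends, so that $\Lambda_\lambda\in C[\alpha,1-\alpha]$.

We will also combine smoothing levels. A *filter* is a nonzero finite sum $\varphi(y)=\sum_l c_l/(1+a_ly)$ with $a_l>0$ and $c_l\in\mathbb R$. Its process is
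$$\Lambda_\varphi=\sum_lc_l\Lambda_{a_l\lambda}.$$

### 2.3 Control of the Type-I Error

**Assumption 1** *The density $f$ is fixed and $\log f\in\mathcal H$. The smoothing parameter satisfies $\lambda\to0$ and $D(\log n)^5/n\to0$.*

Let $V(u,v)=\int uvf$ and $V(u)=V(u,u)$. By compact embedding, $L^2(f)$ has an orthonormal basis $\xi_1=1,\xi_2,\dots$ in $\mathcal H$ such that $J(\xi_j,u)=\rho_jV(\xi_j,u)$ for all $u\in\mathcal H$. Write
$$\theta_\lambda=\sum_j\frac1{1+\lambda\rho_j},\qquad h^{-1}=\sum_j\frac1{(1+\lambda\rho_j)^2},$$
$$c_f=\frac{\mathrm{vol}_d}{(2\pi)^d}\int f^\gamma,\qquad I(\varphi)=\gamma\int_0^\infty\varphi(y)y^{\gamma-1}dy,$$
where $\mathrm{vol}_d$ is the volume of the unit ball.

For a weight $w$ with $B^{-1}\le w\le B$, equip $\mathcal H$ with the inner product $\langle u,v\rangle=\int uvw+\lambda J(u,v)$ and its norm $\|\cdot\|$. Let $K=K_{w,\lambda}$ be the reproducing kernel. We write $K_x=K(x,\cdot)$ and $Ku=\int K(\cdot,y)u(y)dy$.

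**Lemma 1** *Let $\lambda\le1$.*

*(i) $|K(x,y)|\le CDe^{-c|x-y|/b}$, where $c,C$ depend only on $m,d,B$.*

*(ii) Suppose that $\lambda\to0$, $w\to f$ uniformly, and $x_\lambda\to x\in(0,1)^d$. For fixed $a>0$ and $s\in\mathbb R^d$,*
$$D^{-1}K_{w,a\lambda}(x_\lambda,x_\lambda+bs)\to(2\pi)^{-d}\int\frac{e^{i\omega\cdot s}}{f(x)+a|\omega|^{2m}}\,d\omega.$$

*(iii) Suppose that $(1+y)\varphi(y)$ extends continuously to $[0,\infty]$. Then $\varphi$ is a limit of filters in the norm $\sup_y(1+y)|\varphi(y)|$, and $D^{-1}\sum_j\varphi(\lambda\rho_j)\to c_fI(\varphi)$ as $\lambda\to0$.*

In particular $h^{-1}\asymp D$, and $u\mapsto Ku$ is bounded on every $L^r$, uniformly in $\lambda$. For $a=1$, the limit in (ii) is $f(x)^{\gamma-1}\mathcal K(f(x)^{1/(2m)}s)$. Here $\mathcal K$ has Fourier transform $1/(1+|\omega|^{2m})$ and is the equivalent kernel in the sense of Silverman [1984].

The next lemma is a deterministic expansion of the maximized likelihood.

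**Lemma 2** *Let $\lambda\le1$ and $\eta_*\in\mathcal H$, and take $w=e^{\eta_*}\in[B^{-1},B]$. There are a constant $\epsilon_0=\epsilon_0(m,d,B)>0$ and a functional $\mathcal R$ on $\{z\in\mathcal H:\|z\|_\infty\le\epsilon_0\}$ with the following properties. Given $F$, define $z$ by*
$$\langle z,u\rangle=\int u\,dF-\int uw-\lambda J(\eta_*,u),\qquad u\in\mathcal H.$$
*If $\|z\|_\infty\le\epsilon_0$, then $M_F$ has a unique maximizer $\hat\eta$. It satisfies $\|\hat\eta-\eta_*\|_r\le2\|z\|_r$ for $r=2,\infty$, and*
$$\Phi(F)=M_F(\eta_*)+\tfrac12\|z\|^2+\mathcal R(z).$$
*Moreover, on the domain of $\mathcal R$,*
$$|\mathcal R(z)-\mathcal R(z')|\le C\|z\|_\infty^2\|z-z'\|_1+C\|z-z'\|_\infty\|z-z'\|_2^2,\tag{2.2}$$
$$|\mathcal R(z)-\mathcal P(z)|\le C\|z\|_\infty^5,\qquad \mathcal P(z)=\int\Big\{-\frac{z^3}6-\frac{z^4}{24}+\frac{z^2K(wz^2)}8\Big\}w.\tag{2.3}$$

The $L^1$ norm in (2.2) is what allows $D$ to be nearly as large as $n$. One observation moves $z$ by only $O(1/n)$ in that norm. The remainder is therefore almost deterministic even when it is too large to ignore. Its mean is governed by the constant
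$$\beta=\frac12\int\mathcal K\cdot(\mathcal K*\mathcal K)^2-\frac13\int\mathcal K^3.$$

**Lemma 3** *We have $\beta<0$ if $m\le3d/2$, and $\beta>0$ if $m\ge2d$.*

This covers every admissible $m$ when $d\le2$.

Let $U$ be the centered continuous Gaussian process on $[\alpha,1-\alpha]$ with covariance
$$R(s,t)=R(t,s)=\frac{s(1-t)}{t(1-s)},\qquad s\le t.$$
It is an Ornstein–Uhlenbeck process in the time $\log\{t/(1-t)\}$. The same process arises for the scan of Ghoshal et al. [2026].

**Theorem 1** *Let Assumption 1 hold and let $p=q=f$.*

*(a) There are nonrandom functions $\beta_n$ such that*
$$\frac{\Lambda_\lambda-\theta_\lambda-\beta_nD^2/n}{\sqrt{2/h}}\Rightarrow U\quad\text{in }C[\alpha,1-\alpha],$$
*and, uniformly in $t$,*
$$\beta_n(t)\to\beta\Big\{\frac1{t(1-t)}-1\Big\}\int f^{2\gamma-1}.\tag{2.4}$$

*(b) If $nh^{3/2}\to\infty$, then*
$$\frac{-2CPLR-|\mathcal T|\theta_\lambda}{\{2h^{-1}\sum_{\tau,\tau'\in\mathcal T}R(\tau/n,\tau'/n)\}^{1/2}}\xrightarrow{d}N(0,1).\tag{2.5}$$

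*(c) If $\beta\ne0$, then (2.5) holds only if $nh^{3/2}\to\infty$. If moreover $nh^{3/2}\to0$, its left side tends in probability to $\operatorname{sign}(\beta)\cdot\infty$.*

XSMD center by $\operatorname{tr}(\Delta)/h$ and scale by $\{2\operatorname{tr}(\Delta)/h\}^{1/2}$, where their matrix $\Delta$ has trace $n|\mathcal T|$. That normalization cannot hold as printed, because $CPLR=O_P(n/h)$. Replacing $\Delta$ by $\Delta/n$ does not repair it. The summands are strongly correlated, so their sum fluctuates on the scale $n/\sqrt h$ rather than $\sqrt{n/h}$.

The centering in Theorem 1 depends on $f$, and we avoid estimating it by permuting. Call $A:C[\alpha,1-\alpha]\to\mathbb R$ a *summary* if it is nondecreasing and $A(x+c)=A(x)+c$ for constants $c$. Every summary is 1-Lipschitz. Put $\sigma^2=2c_fDI(\varphi^2)$. Our decision rule at level $\alpha_0\in(0,1)$ is
$$\psi_{\varphi,A}=\mathbb 1\{A(\Lambda_\varphi/\sigma)>\hat c\},\tag{2.6}$$
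where $\hat c$ is the $(1-\alpha_0)$ quantile of the statistic over all $n!$ orderings of the data. By exchangeability, its size is at most $\alpha_0$ for every $n$ and every null distribution. When $A$ is the average or the maximum, the rule does not depend on $\sigma$.

### 2.4 Power and Exact Minimax Optimality

We now let $p,q,\tau_0$ depend on $n$. Put $g=\log(q/p)$ and $\bar p=n^{-1}\sum_ip_i$. For $\mu\ge0$, write $\mu_t=\mu t(1-t)$, and let $\mathbb P_{t,\mu}$ be the law of $U+\mu_tR(\cdot,t)$.

**Theorem 2** *Let Assumption 1 hold, with $D^{3/2}(\log n)^2/n\to0$. Suppose that $p,q\to f$ uniformly and $\tau_0/n\to t_0$. For a filter $\varphi$, suppose that*
$$\mu^{(n)}:=\frac n\sigma\sum_j\varphi(\lambda\rho_j)V(g,\xi_j)^2\to\mu\in[0,\infty],\qquad \frac{nV(g)}\sigma=O(1+|\mu^{(n)}|).$$

*(a) If $\mu<\infty$, then $(\Lambda_\varphi-\vartheta_n)/\sigma\Rightarrow\mathbb P_{t_0,\mu}$. The constants $\vartheta_n$ depend on $(p,q,\tau_0)$ only through $\bar p$.*

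*(b) For every summary $A$, the power of (2.6) tends to $\mathbb P_{t_0,\mu}(A>c_A)$, where $c_A$ is the $(1-\alpha_0)$ quantile of $A(U)$. If $\mu=\infty$, the power tends to one.*

To compare with all other tests, fix $L>0$ and consider the alternatives
$$\Theta_n=\{(p,q,\tau_0):\ \tau_0\in\mathcal T,\ \|p-f\|_\infty\vee\|q-f\|_\infty\le r_n,\ g\in\mathcal H,\ J(g)\le L^2,\ V(g)\ge\kappa_n^2\}.$$
The radius $r_n$ may tend to zero arbitrarily slowly. Only the log ratio $g$ is required to be smooth. Define
$$\Pi(\mu)=\sup_{\psi:\,\mathbb E\psi(U)\le\alpha_0}\ \inf_{t\in[\alpha,1-\alpha]}\int\psi\,d\mathbb P_{t,\mu},$$
the maximin power in the limiting Gaussian problem. This function depends only on $\alpha$ and $\alpha_0$. It tends to $\alpha_0$ as $\mu\to0$ and to one as $\mu\to\infty$.

**Theorem 3** *Let $\log f\in\mathcal H$, $r_n\to0$ and $r_n/\kappa_n^{1-\gamma}\to\infty$. Suppose that*
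$$\frac{(\gamma+1)\gamma^\gamma}{(\gamma+2)^{\gamma+1}}\cdot\frac{n^2\kappa_n^{4+2\gamma}}{c_fL^{2\gamma}}\to\mu^2,\qquad 0<\mu<\infty.\tag{2.7}$$
*Then, with the supremum taken over all tests of size at most $\alpha_0$ at $p=q=f$,*
$$\lim_{n\to\infty}\ \sup_\psi\ \inf_{\Theta_n}\mathbb E\psi=\Pi(\mu).$$
*Moreover, take $\lambda=\gamma\kappa_n^2/\{(\gamma+2)L^2\}$. There is a summary $A_*$ such that, for every $\varepsilon>0$, some filter $\varphi$ satisfies*
$$\liminf_{n\to\infty}\ \inf_{\Theta_n}\mathbb E\psi_{\varphi,A_*}\ge\Pi(\mu)-\varepsilon.$$

Thus requiring finite-sample validity under every null distribution costs no power in the limit. The filter approximates Ermakov's weights $(1-y)_+$, and no eigenfunction has to be estimated.

The plain average of $\Lambda_\lambda$, which is the CPLR statistic up to negligible end effects, is optimal in rate. Indeed, take $\lambda\asymp n^{-4m/(4m+d)}$. Since $1/(1+y)\ge1-y$, Theorem 2 shows that its power tends to one uniformly over $\Theta_n$ whenever $\kappa_nn^{2m/(4m+d)}\to\infty$.

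## 3. Change Point Localization

The estimator of XSMD is a maximizer $\hat\tau$ of $\Lambda_\lambda(\tau/n)$, which we take over $\mathcal T$. At the optimal $\lambda$, their Theorem 2 bounds $|\hat\tau-\tau_0|$ by $O(n^{d/(2m+d)})$. Other nonparametric estimators are known to achieve $O_P(1)$ for a fixed change [Dümbgen, 1991, Ghoshal et al., 2026]. Lemma 2 shows that $\hat\tau$ does too, and that it matches the estimator that knows both densities.

**Theorem 4** *(a) Let $p\neq q$ be fixed, with $\log p,\log q\in\mathcal H$, and let $\lambda$ be as in Assumption 1. Then $\hat\tau-\tau_0=O_P(1)$. With probability tending to one, $\hat\tau$ maximizes $\prod_{i\le\tau}p(x_i)\prod_{i>\tau}q(x_i)$ over $\mathcal T$.*

*(b) Under the conditions of Theorem 2(a) with $\varphi(y)=1/(1+y)$,*
$$\hat\tau/n\xrightarrow{d}\operatorname*{argmax}_t\{U(t)+\mu_{t_0}R(t,t_0)\}.$$

## 4. Discussion

The penalized likelihood ratio process keeps the same Gaussian fluctuations for effective dimensions almost as large as $n$. At $n^{2/3}$ only its centering changes. The smoothing level that is optimal for testing lies below this threshold for every $m>d/2$.

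The results have several limitations. For $3d/2<m<2d$ we have not proved that $\beta\ne0$, so necessity in Theorem 1(c) requires evaluating that integral. Theorem 3 is local in the baseline density. Its optimal test uses $m,L,\kappa_n,c_f$ and a least favorable distribution of the location, for which we have no closed form. Dependent data and changes near the ends of the sample are not treated.

## Supplementary Material

We use the following standard Sobolev facts, which hold because $m>d/2$.

- On a cube $\Omega$ of side at least one, $\|v\|_\infty^2\le C\|v\|_{H^m}^2\le C'\{\int_\Omega v^2+J_\Omega(v)\}$. The constants do not depend on $\Omega$, as one sees by partitioning it into cubes with side in $[1,2]$.
- $\mathcal H$ embeds in a Hölder space.
- $\|uv\|_{H^m}\le C(\|u\|_\infty\|v\|_{H^m}+\|v\|_\infty\|u\|_{H^m})$, and composition with a smooth function preserves bounded sets of $\mathcal H$.

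### S.1 Proof of Lemma 1

(i) We use exponential conjugation, as in Davies [1995]. Let $\Omega=(\mathcal X-x)/b$ and $k(s)=D^{-1}K(x,x+bs)$. The reproducing property becomes
$$\mathcal E(k,v):=\int_\Omega k(s)v(s)w(x+bs)\,ds+J_\Omega(k,v)=v(0),\qquad v\in H^m(\Omega).$$
For $\ell\in\mathbb R^d$ with $|\ell|\le1$, put $u=e^{\ell\cdot s}k$ and take $v=e^{\ell\cdot s}u$. By Leibniz's rule,
$$u(0)=\mathcal E(e^{-\ell\cdot s}u,e^{\ell\cdot s}u)\ge\mathcal E(u,u)-C|\ell|\,\|u\|_{H^m}^2\ge(c-C|\ell|)\|u\|_{H^m}^2.$$
For $|\ell|$ at most a small constant, this gives $\|u\|_\infty\le C\|u\|_{H^m}\le C'$. Choosing $\ell$ parallel to $s$ proves (i).

(ii) Rescale in the same way around $x_\lambda$, with $aJ_\Omega$ in place of $J_\Omega$. The case $\ell=0$ bounds $k$ in $H^m(\Omega)$, and $\Omega$ eventually contains any given compact set. Every subsequence therefore has a further subsequence converging weakly in $H^m_{\rm loc}$, and locally uniformly, to some $k_\infty\in H^m(\mathbb R^d)$. For smooth compactly supported $v$, this limit satisfies
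$$f(x)\int k_\infty v+aJ_{\mathbb R^d}(k_\infty,v)=v(0).$$
Taking Fourier transforms identifies it as the stated limit.

(iii) With $s=y/(1+y)$, we have $(1+y)/(1+ay)=1/\{1+(a-1)s\}$. A signed measure on $[0,1]$ that annihilates all these functions has zero moments, by expansion at $a=1$. It therefore vanishes, which proves density.

By (i), (ii) and the substitution $y=|\omega|^{2m}/f(x)$,
$$D^{-1}\sum_j\frac1{1+a\lambda\rho_j}=D^{-1}\int K_{f,a\lambda}(x,x)f(x)\,dx\to c_fI\Big(\frac1{1+ay}\Big).$$
The general case follows from density and $\theta_\lambda=O(D)$. ∎

### S.2 Proof of Lemma 2

Let $E_2(u)=e^u-1-u$, $E_3(u)=E_2(u)-u^2/2$ and $Tu=K(wu)$. Then
$$M_F(\eta_*+u)-M_F(\eta_*)=\langle z,u\rangle-\tfrac12\|u\|^2-\int E_3(u)w.$$
For any $z\in\mathcal H$, the right side is strictly concave in $u$. Its stationarity equation is $u=z-TE_2(u)$.

The operator $T$ is uniformly bounded on $L^2$ and $L^\infty$. For small $\epsilon_0$, the map $u\mapsto z-TE_2(u)$ therefore preserves $\{u\in C(\mathcal X):\|u\|_\infty\le2\epsilon_0\}$ and is a $1/2$-contraction there in both norms. Its fixed point $u(z)$ belongs to $\mathcal H$, so it is the maximizer. We have $u(0)=0$ and
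$$\|u(z)-u(z')\|_r\le2\|z-z'\|_r,\qquad r=2,\infty.$$
The expansion of $\Phi$ thus holds with
$$\mathcal R(z)=\max_{v\in\mathcal H}\Big\{-\tfrac12\|v\|^2-\int E_3(z+v)w\Big\},$$
and this maximum is attained at $v=-TE_2(u(z))$.

Insert the maximizer for $z$ into the problem for $z'$, and conversely. Since $|E_3'(u)|\le Cu^2$ on bounded sets,
$$|\mathcal R(z)-\mathcal R(z')|\le C\int|z-z'|\{u(z)^2+u(z')^2+(z-z')^2\}.$$
Now (2.2) follows from $u(z')^2\le2u(z)^2+2\{u(z')-u(z)\}^2$.

For (2.3), put $\epsilon=\|z\|_\infty$. Uniformly on $\mathcal X$, we have $E_2(u(z))=z^2/2+O(\epsilon^3)$ and $v=-T(z^2)/2+O(\epsilon^3)$. Hence
$$\|v\|^2=\tfrac14\int z^2T(z^2)w+O(\epsilon^5),$$
$$\int E_3(z+v)w=\int\Big\{\frac{z^3}6-\frac{z^2T(z^2)}4+\frac{z^4}{24}\Big\}w+O(\epsilon^5).$$
Substituting these into $\mathcal R(z)$ gives (2.3). ∎

### S.3 Proof of Lemma 3

Put $\omega_3=-\omega_1-\omega_2$ and $Z_i=1/(1+|\omega_i|^{2m})$. Give $(\omega_1,\omega_2)\in\mathbb R^{2d}$ the probability density proportional to $Z_1Z_2Z_3$. The $Z_i$ are then exchangeable. Fourier inversion shows that $\int\mathcal K^3>0$ and
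$$\beta=\tfrac12\Big(\int\mathcal K^3\Big)\Big(\mathbb EZ_1Z_2-\tfrac23\Big).$$
By scaling, $\iint\prod_{i=1}^3(a+|\omega_i|^{2m})^{-1}d\omega_1d\omega_2$ is proportional to $a^{2\gamma-3}$. Differentiating once and twice at $a=1$ gives
$$3\mathbb EZ_1=3-2\gamma,\qquad 6\mathbb EZ_1^2+6\mathbb EZ_1Z_2=(3-2\gamma)(4-2\gamma).$$
Since $(1-Z_1)(1-Z_2)>0$ almost surely and $\mathbb EZ_1Z_2\le\mathbb EZ_1^2$,
$$1-\frac{4\gamma}3<\mathbb EZ_1Z_2\le\frac{(3-2\gamma)(4-2\gamma)}{12}.$$
The left side is at least $2/3$ when $\gamma\le1/4$. The right side is at most $35/54<2/3$ when $\gamma\ge1/3$. ∎

### S.4 Two Auxiliary Results

Throughout this section Assumption 1 holds and $p,q\to f$ uniformly. The case $p=q$ is allowed. Put $\delta=\|q-p\|_2$.

We first choose the point of expansion. Apply Lemma 2 with base point $\log f$ to the measure with density $\bar p$. Then $z=K_{f,\lambda}(\bar p-f)-z_1$, where $\langle z_1,u\rangle=\lambda J(\log f,u)$. By Cauchy–Schwarz,
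$$\|z_1\|\le C\sqrt\lambda,\qquad\|z_1\|_\infty\le C\sqrt{D\lambda}\to0.\tag{S.1}$$
So the maximizer $\eta_*$ of $M_{\bar p}$ tends uniformly to $\log f$. If $\bar p=f$, then also $\|\eta_*-\log f\|_2\le C\sqrt\lambda$.

From now on take $w=e^{\eta_*}$ and $K=K_{w,\lambda}$. By stationarity of $\eta_*$, the function $z$ associated with $F$ is $\int K_x\,dF(x)-K\bar p$. Define
$$Y_i=K_{x_i}-Kp_i,\qquad H_{ij}=\langle Y_i,Y_j\rangle,\qquad\vartheta_n=\int K(x,x)\bar p(x)\,dx.$$
Let $e^\tau\in\mathbb R^n$ be the unit vector proportional to $(\mathbb 1\{i>\tau\}-1+\tau/n)_{i\le n}$. Its entries sum to zero and are $O(n^{-1/2})$, and $(e^\tau\cdot e^{\tau'})^2=R(\tau/n,\tau'/n)$. Set
$$W(\tau/n)=\sum_{i\ne j}e_i^\tau e_j^\tau H_{ij}.$$

**Lemma S.1** *There are nonrandom $\beta_n$ satisfying (2.4) such that, uniformly over $t=\tau/n$ with $\tau\in\mathcal T$,*
$$\begin{aligned}\Lambda_\lambda(t)={}&\vartheta_n+W(t)+\beta_n(t)\frac{D^2}n+\frac{\tau_0(n-\tau_0)}nR\Big(t,\frac{\tau_0}n\Big)\sum_j\frac{V(g,\xi_j)^2}{1+\lambda\rho_j}\\&+o_P(\sqrt D+n\delta^2)+O_P(\delta D\log n).\end{aligned}$$
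*If $\bar p=f$, then $\vartheta_n=\theta_\lambda+o(\sqrt D)$.*

*Proof.* Let $S$ be one of the $O(n)$ segments appearing in (2.1). Write $k=|S|\ge\alpha n$, $p_S=k^{-1}\sum_{i\in S}p_i$ and $\zeta=k^{-1}\sum_{i\in S}Y_i$. The function associated with $F_S$ is
$$z_S=\zeta+K(p_S-\bar p).$$

*Step 1: a uniform bound.* By Lemma 1(i), $|Y_i(x)|\le CD$ and $\mathbb EY_i(x)^2\le CD$. The Hölder norm of $\zeta$ is at most $C\|\zeta\|_{H^m}\le C\sqrt{D/\lambda}\le n^C$. Bernstein's inequality on a grid of polynomial size therefore gives
$$\mathbb P(\|\zeta\|_\infty>\epsilon_n)\le n^{-10},\qquad\epsilon_n=C\sqrt{D\log n/n}.\tag{S.2}$$
This bound uses only that $w$, $1/w$ and the $p_i$ are bounded.

Also, $K(p_S-\bar p)$ is $o(1)$ in $L^\infty$ and $O(\delta)$ in $L^2$. With probability tending to one, Lemma 2 thus applies to every segment. The terms $M_F(\eta_*)$ are affine in $F$ and cancel in (2.1), leaving
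$$\Lambda_\lambda(\tau/n)=\Big\|\sum_ie_i^\tau K_{x_i}\Big\|^2+2\{\tau\mathcal R(z_{[1,\tau]})+(n-\tau)\mathcal R(z_{(\tau,n]})-n\mathcal R(z_{[1,n]})\}.\tag{S.3}$$
On the same event, (2.2) gives
$$k|\mathcal R(z_S)-\mathcal R(\zeta)|\le C\delta D\log n+o(n\delta^2).$$

*Step 2: concentration of the remainder.* By (2.2), $\mathcal R$ is $C\epsilon_n^2$-Lipschitz in $L^1$ on $\{\|z\|_\infty\le\epsilon_n\}$. Let $\tilde{\mathcal R}$ be its McShane extension to $\mathcal H$, which has the same Lipschitz constant.

Changing one observation changes $\zeta$ by at most $C/k$ in $L^1$. It therefore changes $k\tilde{\mathcal R}(\zeta)$ by at most $C\epsilon_n^2$. By McDiarmid's inequality and (S.2), with probability at least $1-2n^{-10}$,
$$k|\mathcal R(\zeta)-\mathbb E\tilde{\mathcal R}(\zeta)|\le C\epsilon_n^2\sqrt{n\log n}=o(\sqrt D).$$

*Step 3: the mean of the remainder.* We always have $|\tilde{\mathcal R}(\zeta)|\le C$ and $|\mathcal P(\zeta)|\le Cn^4$. Hence (2.3) and (S.2) give
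$$k|\mathbb E\tilde{\mathcal R}(\zeta)-\mathbb E\mathcal P(\zeta)|\le C(n\epsilon_n^5+n^{-5})=o(D^2/n).$$
Let
$$\Gamma(x,y)=k\,\mathbb E\zeta(x)\zeta(y)=\int K(x,s)K(y,s)f(s)\,ds+o(D).$$
Independence and Lemma 1(i) give, uniformly in $S,x,y$,
$$k^2\mathbb E\zeta(x)^3=\int K(x,s)^3f(s)\,ds+o(D^2),$$
$$k^2\mathbb E\zeta(x)^2\zeta(y)^2=\Gamma(x,x)\Gamma(y,y)+2\Gamma(x,y)^2+O(D^3/n).$$
Put $\mathcal K_2=\mathcal K*\mathcal K$. By Lemma 1, $|\Gamma|\le CD$, and for interior $x$,
$$D^{-1}\Gamma(x+bs,x+bs')\to f(x)^{\gamma-1}\mathcal K_2\big(f(x)^{1/(2m)}(s-s')\big).$$
Substitute $y=x+bs$ in the double integrals and use dominated convergence. This yields
$$\frac{k^2\mathbb E\mathcal P(\zeta)}{D^2}\to\Big\{-\frac16\int\mathcal K^3-\frac18\mathcal K_2(0)^2+\frac18\mathcal K_2(0)^2\int\mathcal K+\frac14\int\mathcal K\mathcal K_2^2\Big\}\int f^{2\gamma-1}.$$
Since $\int\mathcal K=1$, the expression in braces is $\beta/2$. Summing over the three segments in (S.3) produces the term $\beta_n(t)D^2/n$.

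*Step 4: the quadratic term.* We have
$$\sum_ie_i^\tau K_{x_i}=\sum_ie_i^\tau Y_i+s_\tau K(q-p),\qquad s_\tau^2=\frac{\tau_0(n-\tau_0)}nR\Big(\frac\tau n,\frac{\tau_0}n\Big).$$
Here $|H_{ii}|\le CD$ and $\mathbb EH_{ii}=\vartheta_n+O(1+D\delta)$. Kolmogorov's maximal inequality gives, uniformly in $\tau$,
$$\sum_i(e_i^\tau)^2H_{ii}=\vartheta_n+O(1+D\delta)+O_P(D/\sqrt n).$$
The centered variables $\langle Y_i,K(q-p)\rangle$ have variance $O(\delta^2)$. By the same inequality, the cross term is uniformly $O_P(\sqrt n\delta)=o_P(\sqrt D+n\delta^2)$.

The reproducing properties of the two kernels imply
$$K(x,y)-K_{f,\lambda}(x,y)=\int K(x,s)K_{f,\lambda}(y,s)(f-w)(s)\,ds.\tag{S.4}$$
Thus $K-K_{f,\lambda}$ tends to zero in $L^2$ operator norm. Since $\|q-p-fg\|_2=o(\delta)$,
$$\|K(q-p)\|^2=\sum_j\frac{V(g,\xi_j)^2}{1+\lambda\rho_j}+o(\delta^2).$$
This proves the expansion. Finally, if $\bar p=f$, then (S.4) gives
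$$|\vartheta_n-\theta_\lambda|\le CD\|f-w\|_1\le CD\sqrt\lambda=o(\sqrt D).\qquad∎$$

For a filter $\varphi$, apply Lemma S.1 at each level $a_l\lambda$ and combine with the coefficients $c_l$. We keep the symbols $H_{ij}$, $W$ and $\vartheta_n$ for the combined quantities.

**Lemma S.2** *We have $W/\sigma\Rightarrow U$. If $p=q$ and $W'$ is computed after a uniform random permutation of the data, then $(W,W')/\sigma$ converges to two independent copies of $U$.*

*Proof.* For $i\ne j$, we have $\mathbb E(H_{ij}\mid x_i)=0$, and $H_{ij}$ differs by $O(1)$ from the combined kernel evaluated at $(x_i,x_j)$. Lemma 1 and Plancherel's identity give, uniformly in $i\neq j$,
$$|H_{ij}|\le CD,\qquad \mathbb E(|H_{ij}|^k\mid x_i)\le CD^{k-1}\quad(1\le k\le4),\qquad 2\mathbb EH_{ij}^2/\sigma^2\to1.$$

Let $Q=\sum_{i\ne j}a_{ij}H_{ij}$, with symmetric coefficients $|a_{ij}|\le C/n$. A term of $\mathbb EQ^4$ vanishes unless every index in it occurs at least twice. Viewing pairs of indices as edges, the surviving patterns are as follows.

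| Pattern | Distinct indices | Bound on the expectation |
|---|---|---|
| quadruple edge | 2 | $CD^3$ |
| two adjacent double edges | 3 | $CD^2$ |
| triangle with one double edge | 3 | $CD^2$ |
| four-cycle | 4 | $CD$ |
| two disjoint double edges | 4 | $CD^2$ |

In the last pattern the expectation factorizes. Consequently
$$\mathbb EQ^4=3(\mathbb EQ^2)^2+O(D^3/n^2+D^2/n+D)=3(\mathbb EQ^2)^2+o(D^2).$$
By de Jong [1987, Theorem 2.1], a standardized degenerate quadratic form in independent variables is asymptotically normal if its fourth moment tends to 3 and the largest share of the variance involving a single index tends to zero. That share is $O(1/n)$ when $\mathbb EQ^2/\sigma^2$ has a positive limit. When the limit is zero, $Q/\sigma\to0$ in probability. The Cramér–Wold device now gives Gaussian finite-dimensional limits, with covariance $\lim(e^\tau\cdot e^{\tau'})^2=R$.

For tightness, take $a_{ij}=e_i^\tau e_j^\tau-e_i^{\tau'}e_j^{\tau'}$ and $u=|\tau-\tau'|/n\ge1/n$. Then
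$$\sum a_{ij}^2\le2\{1-R(\tau/n,\tau'/n)\}\le Cu.$$
The first pattern contributes at most $CuD^3/n^2\le Cu^2D^2$. By Cauchy–Schwarz, each other pattern contributes at most $CD^2(\sum a_{ij}^2)^2$. Hence $\mathbb E(Q/\sigma)^4\le Cu^2$. This bound extends to the interpolated process, and Kolmogorov's criterion gives tightness.

For the last assertion, the inner product of $e^\tau$ with a random permutation of $e^{\tau'}$ has second moment $1/(n-1)$. Condition on the permutation and repeat the finite-dimensional argument. The limiting cross-covariances are zero. ∎

### S.5 Proof of Theorem 1

Part (a) follows from Lemmas S.1 and S.2 with $\delta=0$ and $\varphi(y)=1/(1+y)$, because $\sigma^2\sim2/h$ by Lemma 1(iii).

Average (a) over $\mathcal T$. The left side of (2.5) is then an asymptotically standard normal variable plus the nonrandom shift $\{C\beta+o(1)\}D^{3/2}/n$, where $C>0$. Since $D\asymp h^{-1}$, parts (b) and (c) follow. ∎

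### S.6 Proof of Theorem 2

We have $\delta^2\asymp V(g)$ and $D^2/n=o(\sqrt D)$. Also
$$\delta D\log n\le(\sqrt D+n\delta^2)\,\frac{D^{3/4}\log n}{\sqrt n}=o(\sqrt D+n\delta^2).$$
Lemmas S.1 and S.2 therefore prove (a). When $\mu=\infty$, they show that $\min_t\{\Lambda_\varphi(t)-\vartheta_n\}/\sigma\to\infty$ in probability, since $R$ is bounded away from zero.

We next record a property of $U$. In logit time, let $\nu_0$ be Lebesgue measure on the time interval plus a unit mass at each endpoint. Then $\int e^{-|u-v|}\nu_0(dv)=2$ for every $u$ in that interval. Hence the $\nu_0$-average $\bar U$ of $U$ satisfies
$$U=(U-\bar U)+\bar U,\qquad\bar U\text{ is nondegenerate normal and independent of }U-\bar U.\tag{S.5}$$
So $A(U+x)$ has a positive density for every summary $A$ and every continuous $x$. To prove (b), it now suffices to show that
$$\hat c-\vartheta_n/\sigma\to c_A\quad\text{in probability}.\tag{S.6}$$

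Suppose first that the data are i.i.d. with density $\bar p$. Hoeffding's criterion [Lehmann and Romano, 2005, Theorem 15.2.3] states that if a statistic evaluated at two independent random permutations converges to an i.i.d. pair, then its permutation distribution converges in probability to their common law. Lemmas S.1 and S.2 verify this condition, so (S.6) holds.

In general, $\hat c$ is a symmetric function of the data. It is therefore enough to show that the randomly permuted sample is within $o(1)$ of $\bar p^{\otimes n}$ in total variation. We use an expansion in the manner of Han and Niles-Weed [2024]. Write
$$p_i=\bar p(1+\ell_i\chi),\qquad\chi=\frac{q-p}{\bar p},\qquad\ell_i=\mathbb 1\{i>\tau_0\}-1+\frac{\tau_0}n.$$
Let $s_k$ be the $k$th elementary symmetric polynomial of the $\ell_i$. The likelihood ratio of the permuted sample is the orthogonal sum
$$\sum_{S\subseteq\{1,\dots,n\}}\binom n{|S|}^{-1}s_{|S|}\prod_{i\in S}\chi(x_i).$$
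Since $\sum\ell_i=0$ and $\sum\ell_i^2\le n/4$, we have $|\prod_i(1+\ell_iz)|\le e^{n|z|^2/8}$ for complex $z$. Cauchy's estimate on the circle $|z|^2=4k/n$ gives
$$s_k^2\le\Big(\frac{en}{4k}\Big)^k\le\binom nk.$$
The chi-square divergence is thus at most $\sum_{k\ge1}(\int\chi^2\bar p)^k$, which tends to zero. ∎

### S.7 Proof of Theorem 3

*The limit problem.* The likelihood ratio of $\mathbb P_{t,\mu}$ with respect to the law of $U$ is
$$\mathcal L_t(x)=\exp\{\mu_tx(t)-\mu_t^2/2\}.$$
Hence $\mathbb P_{t,\mu}$ and $\mathbb P_{t,\mu'}$ are within $|\mu-\mu'|$ in total variation, and $\Pi$ is continuous.

For a prior $\nu$ on $[\alpha,1-\alpha]$, put $\mathcal L_\nu=\int\mathcal L_t\,\nu(dt)$. The map $\nu\mapsto\mathcal L_\nu$ is continuous from the weak topology to $L^1$. The priors form a compact convex set, and so do the level-$\alpha_0$ tests in the weak-* topology. By the minimax theorem, there are a maximin test and a prior $\nu_*$ against which it is most powerful, with power $\Pi(\mu)$.

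By (S.5), $\mathcal L_{\nu_*}(U)$ has a continuous law. The Neyman–Pearson lemma then shows that the maximin test is $\mathbb 1\{\mathcal L_{\nu_*}>c_*\}$ for some $c_*>0$. Define $A_*(x)$ as the unique number $c$ with $\mathcal L_{\nu_*}(x-c)=c_*$. This is a summary with $c_{A_*}=0$, and $\mathbb P_{t,\mu}(A_*>0)\ge\Pi(\mu)$ for every $t$.

Let $\varphi_*(y)=(1-y)_+$. Direct integration gives
$$I(\varphi_*)=\frac1{\gamma+1},\qquad I(y\varphi_*)=\frac{\gamma}{(\gamma+1)(\gamma+2)},\qquad I(\varphi_*^2)=\frac2{(\gamma+1)(\gamma+2)}.$$
For the stated $\lambda$, we have $D\asymp n^{2\gamma/(2+\gamma)}$. The exponent is less than $2/3$, so the growth conditions of Theorem 2 hold.

*Attainment.* By Lemma 1(iii), for small $\varepsilon$ there is a filter with $|\varphi(y)-\varphi_*(y)|\le\varepsilon/(1+y)$. On $\Theta_n$,
$$\sum_j\varphi(\lambda\rho_j)V(g,\xi_j)^2\ge(1-\varepsilon)V(g)-\lambda L^2\ge\Big(\frac2{\gamma+2}-\varepsilon\Big)V(g).$$
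Along any sequence in $\Theta_n$, it follows that $nV(g)/\sigma=O(\mu^{(n)})$. By (2.7), it also follows that $\liminf\mu^{(n)}\ge\mu-C\varepsilon$.

Pass to a subsequence on which $\mu^{(n)}$ and $\tau_0/n$ converge. Theorem 2(b), the monotonicity of $A_*$ and the total variation bound show that the limiting power is at least $\Pi(\mu)-C\varepsilon$. Since the sequence was arbitrary, this bound is uniform over $\Theta_n$.

*No test does better.* Fix a small $\varepsilon>0$. Put $\kappa'=(1+\varepsilon)\kappa_n$ and $L'=(1-\varepsilon)L$. For the rest of the proof, define $\lambda$ from $(\kappa',L')$, let $\mu'$ be the corresponding limit in (2.7), and define $\mathcal L_t$ using $\mu'$.

We use Ingster's random sign prior. Let
$$G=\sum_{j\ge2}\pm\sqrt{v_j}\,\xi_j,\qquad v_j=\frac{\kappa'^2\varphi_*(\lambda\rho_j)}{\sum_{k\ge2}\varphi_*(\lambda\rho_k)},$$
with independent fair signs. By Lemma 1, for all choices of signs,
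$$V(G)=\kappa'^2,\qquad J(G)\to L'^2,\qquad\frac{n^2}2\sum_jv_j^2\to\mu'^2,$$
$$\|G\|_\infty^2\le CD\{V(G)+\lambda J(G)\}\le C\kappa_n^{2-2\gamma}.$$
Given $t$, let $\tau_0\in\mathcal T$ be nearest to $nt$, and set $p_i=f(1+\ell_iG)$ with $\ell_i$ as in S.6. These are densities for large $n$, and $\bar p=f$.

Expanding the logarithms gives $g=G+\sum_{k\ge2}d_kG^k$ with $|d_k|\le1$. The product inequality gives $\|G^k\|_{H^m}\le(C\|G\|_\infty)^{k-1}\|G\|_{H^m}$ by induction. Hence $\|g-G\|_{H^m}\to0$ and $\|g-G\|_2=o(\kappa_n)$. All these alternatives therefore belong to $\Theta_n$ for large $n$.

Let $\mathcal L_{n,t}$ be their likelihood ratio with respect to $f^{\otimes n}$, averaged over the signs, and let $\mathbb E_0$ denote expectation under $f^{\otimes n}$. With $G'$ an independent copy of $G$ and $N=\sum_i\ell_i^2\sim nt(1-t)$,
$$\mathbb E_0\mathcal L_{n,t}^2=\mathbb E\prod_i\{1+\ell_i^2V(G,G')\}\le\prod_j\cosh(Nv_j)\le e^{(\mu'_t)^2}+o(1).$$

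We identify the limit of $\mathcal L_{n,t}$ by matching this second moment, a device familiar from Janson [1995]. For a filter $\varphi$ close to $\varphi_*$, let $Z_n=(\Lambda_\varphi-\vartheta_n)/\sigma$. Since $\bar p=f$, the centering $\vartheta_n$ is the same under the null and under all these alternatives. By Theorem 2, $Z_n\Rightarrow U$ under the null. Along every sequence of sign vectors, and hence under the mixture, $Z_n(t)\Rightarrow N(\tilde\mu_t,1)$, where
$$\tilde\mu=\mu'\,\frac{I(\varphi\varphi_*)}{\{I(\varphi^2)I(\varphi_*^2)\}^{1/2}}.$$
For a bounded continuous function $\phi_t$, expanding the square gives
$$\limsup_n\mathbb E_0\{\mathcal L_{n,t}-\phi_t(Z_n(t))\}^2\le e^{(\mu'_t)^2}-2\mathbb E\phi_t(U(t)+\tilde\mu_t)+\mathbb E\phi_t(U(t))^2.\tag{S.7}$$
As $\varphi\to\varphi_*$, we have $\tilde\mu\to\mu'$, and the right side tends to $\mathbb E\{\mathcal L_t(U)-\phi_t(U(t))\}^2$.

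Choose a finitely supported prior $\nu$ whose Neyman–Pearson power in the limit problem is at most $\Pi(\mu')+\varepsilon$. If $c$ is its critical value, that power equals $c\alpha_0+\mathbb E(\mathcal L_\nu(U)-c)_+$. Put $\mathcal L_{n,\nu}=\int\mathcal L_{n,t}\,\nu(dt)$.

For each $t$ in the support of $\nu$, choose $\phi_t$ so that $\phi_t(U(t))$ is arbitrarily close to $\mathcal L_t(U)$ in $L^2$. Then choose one filter that makes the right side of (S.7) arbitrarily small for all these $t$. Since $Z_n\Rightarrow U$ under the null, we obtain
$$\limsup_n\mathbb E_0(\mathcal L_{n,\nu}-c)_+\le\mathbb E(\mathcal L_\nu(U)-c)_+.$$
Every test $\psi$ with $\mathbb E_0\psi\le\alpha_0$ therefore satisfies
$$\inf_{\Theta_n}\mathbb E\psi\le\mathbb E_0\psi\mathcal L_{n,\nu}\le c\alpha_0+\mathbb E_0(\mathcal L_{n,\nu}-c)_+\le\Pi(\mu')+\varepsilon+o(1).$$
Letting $\varepsilon\to0$ completes the proof. ∎

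### S.8 Proof of Theorem 4

(a) Each $p_S$ is a mixture of $p$ and $q$, so the functions $\log p_S$ are uniformly bounded in $\mathcal H$. Apply Lemma 2 to $F_S$ with base point $\log p_S$. The bounds (S.1) and (S.2) show that the maximizers $\hat\eta_S$ satisfy
$$\max_S\|\hat\eta_S-\log p_S\|_\infty=o_P(1).$$
The inequality $M_{F_S}(\hat\eta_S)\ge M_{F_S}(\log p_S)$ then gives $\max_S\lambda J(\hat\eta_S)=o_P(1)$. Thus, uniformly in $S$ and $x$,
$$l_S(x):=\hat\eta_S(x)-\int e^{\hat\eta_S}-\frac\lambda2J(\hat\eta_S)=\log p_S(x)-1+o_P(1).$$
Using the fits obtained at $\tau$ as candidates at $\tau'$ gives
$$\tfrac12\{\Lambda_\lambda(\tau/n)-\Lambda_\lambda(\tau'/n)\}\le\Big(\sum_{i\le\tau}-\sum_{i\le\tau'}\Big)(l_{[1,\tau]}-l_{(\tau,n]})(x_i).\tag{S.8}$$

Suppose that $\hat\tau>\tau_0$. Put $s=\tau_0/\hat\tau\in[\alpha,1]$ and $y_i=p(x_i)/q(x_i)-1$. By (S.8), the average of $\log(1+sy_i)$ over $\tau_0<i\le\hat\tau$ is at least $-o_P(1)$. Concavity gives $\log(1+\alpha y)\ge(\alpha/s)\log(1+sy)$, so the same holds for the average of $\log(1+\alpha y_i)$.

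For $i>\tau_0$, these last variables are i.i.d., and their mean is strictly negative by Jensen's inequality. The strong law gives $(\hat\tau-\tau_0)_+=O_P(1)$. The other side is symmetric. The maximizers of the known-density likelihood are likewise within $O_P(1)$ of $\tau_0$.

On any fixed window around $\tau_0$, apply (S.8) in both directions. It shows that the increments of $\Lambda_\lambda/2$ equal those of the known-density log likelihood up to $o_P(1)$. The joint law of the latter does not depend on $n$, so their nonzero differences are bounded away from zero in probability. This proves the second assertion.

(b) A continuous Gaussian process on a compact interval whose increments all have positive variance has an almost surely unique maximizer [Kim and Pollard, 1990, Lemma 2.6]. The claim follows from Theorem 2(a) and the continuous mapping theorem. ∎

## References

D. W. K. Andrews and W. Ploberger. Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica*, 62, 1994.

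E. B. Davies. Uniformly elliptic operators with measurable coefficients. *Journal of Functional Analysis*, 132, 1995.

P. de Jong. A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75, 1987.

L. Dümbgen. The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics*, 19, 1991.

M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

J. Fan, C. Zhang, and J. Zhang. Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics*, 29, 2001.

S. Ghoshal, T. Dawn, A. Roy, and A. K. Ghosh. Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958, 2026.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.

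Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 4, 1995.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.

H. Liu, C. Gao, and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Annals of Statistics*, 49, 2021.

C. M. Madrid Padilla, H. Xu, D. Wang, O. H. Madrid Padilla, and Y. Yu. Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491, 2023.

S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16, 1988.

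Z. Shang and G. Cheng. Local and global asymptotic inference in smoothing spline models. *Annals of Statistics*, 41, 2013.

B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10, 1982.

B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Annals of Statistics*, 12, 1984.

N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. *Annals of Statistics*, 51, 2023.

X. Xing, Z. Shang, P. Du, P. Ma, W. Zhong, and J. S. Liu. Minimax nonparametric multi-sample test under smoothing. *Statistica Sinica*, 2023.

X. Xing, Z. Shang, H. Miao, and P. Du (XSMD). Model-free multivariate change point detection and localization with statistical guarantee. *Statistica Sinica*, accepted author version, doi:10.5705/ss.202024.0320.
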